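# A Short Proof that Hypergraph Encodings of Discontiguous Entities Are Less Ambiguous

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Muis and Lu (2016) that their hypergraph model for discontiguous entities is less ambiguous than a linear-chain model with seven tags. The existing proof relies on a machine calculation of a 32-state transition matrix and its largest eigenvalue. We replace that calculation with one observation: at each word, the hypergraph can record three short mentions independently, which gives eight possibilities against seven tags. We also show that the limit defining relative ambiguity exists. A separate count, done by hand, recovers the constants 10/3 and 15/11 stated in the original analysis.

## 1 Introduction

An entity mention may skip some words and share others with a second mention. A model that stores a bounded amount of information per word must then give the same encoding to many different sets of mentions. Muis and Lu (2016) proposed to compare such models by how fast their numbers of encodings grow with the sentence length. Their main theorem says that their SHARED hypergraph model has a higher growth rate than the linear-chain model.

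Their proof counts all encodings of the hypergraph. This is difficult because different mentions can use the same parts of the graph. The theorem, however, only needs more than seven possibilities per word, and the three mentions in Figure 1 already supply eight.

| Mention | Path in the hypergraph |
|---|---|
| $\{k,k+1\}$ | $\mathbf T^k\to \mathbf B_0^k\Rightarrow \mathbf B_0^{k+1}\to\mathbf X$ |
| $\{k,k+3\}$ | $\mathbf T^k\to \mathbf B_0^k\to \mathbf O_1^{k+1}\Rightarrow \mathbf O_1^{k+2}\to \mathbf B_1^{k+3}\to\mathbf X$ |
| $\{k,k+2,k+3\}$ | $\mathbf T^k\to \mathbf B_0^k\to \mathbf O_1^{k+1}\to \mathbf B_1^{k+2}\Rightarrow \mathbf B_1^{k+3}\to\mathbf X$ |

**Figure 1:** Three mentions starting at word $k$. Each path has exactly one arc, drawn $\Rightarrow$, that joins two nodes of the same kind.

Our contributions are as follows:

- We prove the theorem from Figure 1, with no matrix, recurrence or machine calculation (Section 4).
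- We prove that the limit in the statement exists, a point the original argument leaves open (Section 4).
- We derive the original quantitative bounds by hand, including the comparison between the SHARED and SPLIT models (Section 5). The main theorem does not depend on this part.

## 2 Related Work

Tang et al. (2013) extended BIO tagging to discontiguous mentions, and Lu and Roth (2015) introduced hypergraphs for overlapping contiguous mentions. The SHARED and SPLIT models, the notion of relative ambiguity and the theorem proved here are all due to Muis and Lu (2016).

Their supplementary material contains the only earlier proof known to us. It takes sets of nodes as states, generates the transition matrix by program, and reports a largest eigenvalue of about $1261.86$ for SHARED. The bound of $7^n$ on the number of tag sequences is taken from that proof. Muis and Lu (2017) later described the same count as a count of paths in a multigraph with $2^5$ states and $2^{13}$ edges per word. The blocks of thirteen arcs in Section 5 follow this description.

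Recognizing a mention by an edge that belongs to it alone is a familiar idea. Wang and Lu (2018) use it to show that their larger, segmental hypergraph encodes contiguous mentions without ambiguity. We apply it to a suitable family of mentions inside a model that is ambiguous as a whole. Recently, Cai (2026) compared numbers of annotations with numbers of tag sequences to find the smallest tag set for contiguous, non-overlapping entities.

## 3 Models

We keep the setting of the original theorem, with one entity type and at most three components per mention. A *mention* in a sentence of $n$ words is a nonempty subset of $\{1,\dots,n\}$ with at most three maximal runs of consecutive positions. These runs are its *components*. Each model assigns one *canonical encoding* to every set of mentions.

### 3.1 Linear-chain Model

The linear-chain model, LI, gives each word one of the seven tags **B**, **I**, **BD**, **ID**, **BH**, **IH** and **O**. A word in no mention is tagged **O**. The other tags record whether a word is shared by several mentions, belongs to a discontiguous mention, or belongs to a contiguous one, and whether it begins its component.

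We use only two properties of this scheme. It has seven tags, and two groups of mentions lying on opposite sides of an unused word are tagged independently.

### 3.2 Hypergraph Models

The SHARED model, SH, has a terminal node $\mathbf X$. At each position $k$ it has a start node $\mathbf T^k$ and five *inner nodes*
$$\mathbf B_0^k,\quad \mathbf O_1^k,\quad \mathbf B_1^k,\quad \mathbf O_2^k,\quad \mathbf B_2^k .$$
We place these on *levels* $1,\dots,5$, in this order. The $\mathbf B$-nodes stand for the three components and the $\mathbf O$-nodes for the gaps between them.[^1] There are four kinds of arcs:

- a *start* arc leads from $\mathbf T^k$ to $\mathbf B_0^k$;
- a *stay* arc leads from an inner node to the node on the same level at the next position;
- an *advance* arc leads from an inner node to the node on the next level at the next position;
- an *end* arc leads from a $\mathbf B$-node to $\mathbf X$.

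Mentions correspond exactly to paths from a start node to $\mathbf X$, where the words of the mention are the positions of the $\mathbf B$-nodes visited. **The encoding of a set of mentions is the union of the arcs of their paths.**

The original presentation bundles the chosen arcs leaving a node into one hyperedge. It also joins unused start nodes to $\mathbf X$ and places a fixed structure of $\mathbf A$- and $\mathbf E$-nodes above the start nodes. The resulting hypergraph and our arc set determine each other, so the number of encodings is the same.

The SPLIT model, SP, encodes the mentions with exactly $j$ components in a separate copy of the graph, for $j=1,2,3$. Copy $j$ has its own start nodes and levels $1,\dots,2j-1$. It has end arcs only on its last level.

[^1]: Muis and Lu (2016) print the successor of $\mathbf O_i$ as $\mathbf B_{i+1}$. We write $\mathbf B_i$, in agreement with their definition of $\mathbf O_i$ as the gap before component $i$.

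## 4 Model Ambiguity

Let $\mathcal M_M(n)$ be the number of canonical encodings of model $M$ on $n$ words. The *relative ambiguity* of Muis and Lu (2016) is
$$\mathcal A_r(M_1,M_2)=\lim_{n\to\infty}\frac{\log\sum_{i=1}^n\mathcal M_{M_2}(i)}{\log\sum_{i=1}^n\mathcal M_{M_1}(i)}. \tag{1}$$
A value above $1$ says that $M_1$ is the more ambiguous model.

**Theorem 4.1.** $\mathcal A_r(\mathrm{LI},\mathrm{SH})>1$.

**Proof.** Let $n\ge4$, and consider the $3(n-3)$ mentions
$$\{k,k+1\},\qquad\{k,k+3\},\qquad\{k,k+2,k+3\}\qquad(1\le k\le n-3).$$
Each of their paths has exactly one stay arc (Figure 1). No two of them have the same stay arc, because its level identifies the shape of the mention and its position then identifies $k$.

Any subset of these mentions can therefore be read off from the stay arcs in its encoding. Hence $\mathcal M_{\mathrm{SH}}(n)\ge 8^{n-3}$. Since $\mathcal M_{\mathrm{LI}}(i)\le7^i$ for every $i$,
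$$\mathcal A_r(\mathrm{LI},\mathrm{SH})\ \ge\ \lim_{n\to\infty}\frac{\log 8^{n-3}}{\log(n\,7^n)}\ =\ \frac{\log8}{\log7}\ >\ 1. \qquad\blacksquare$$

Like the original argument, this bounds the lower limit of the ratio in (1). For completeness, we check that the ratio converges. We use Fekete's lemma (Fekete, 1923): if $b_{p+q}\ge b_p+b_q$ for all $p,q\ge1$, then $b_n/n$ tends to $\sup_n b_n/n$.

**Lemma 4.2.** For each of the three models, $h_M=\lim_{n\to\infty}\frac1n\log\mathcal M_M(n)$ exists and is positive and finite. The limit (1) exists and equals $h_{M_2}/h_{M_1}$.

**Proof.** Write $\mathcal M=\mathcal M_M$ and put $\mathcal M(0)=1$. Join two annotated sentences with one unused word between them. Both original encodings can be read off from the new one, so
$$\mathcal M(p+q+1)\ge\mathcal M(p)\,\mathcal M(q)\qquad(p,q\ge0).$$
Thus Fekete's lemma applies to $b_n=\log\mathcal M(n-1)$. The limit is positive because $\mathcal M(1)=2$. It is finite because there are boundedly many tags or arcs per word.

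Taking $q=0$ shows that $\mathcal M$ is nondecreasing. So $\mathcal M(n)\le\sum_{i=1}^n\mathcal M(i)\le n\,\mathcal M(n)$, and $\frac1n\log\sum_{i=1}^n\mathcal M(i)$ also tends to $h_M$. $\blacksquare$

This completes the proof of the main theorem. Only mentions with at most two components, spanning at most four words, were needed.

## 5 Quantitative Bounds

The calculation of Muis and Lu (2016) also gives $\mathcal A_r(\mathrm{LI},\mathrm{SH})\ge10/3$ and $\mathcal A_r(\mathrm{SH},\mathrm{SP})>15/11$. Both follow from a count of the arcs between two neighbouring words.

**Theorem 5.1.** For $n\ge9$,
$$1085^{\,n-6}\le\mathcal M_{\mathrm{SH}}(n)\le1944^{\,n}\qquad\text{and}\qquad\mathcal M_{\mathrm{SP}}(n)\ge39610^{\,n-9}.$$

We have $7<2^3$, $\;2^{10}<1085$, $\;1944<2^{11}$ and $2^{15}<39610$. Lemma 4.2 therefore gives
$$\mathcal A_r(\mathrm{LI},\mathrm{SH})\ge\frac{\log1085}{\log7}>\frac{10}{3},\qquad\mathcal A_r(\mathrm{SH},\mathrm{SP})\ge\frac{\log39610}{\log1944}>\frac{15}{11}.$$
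We prove the three inequalities of Theorem 5.1 in Sections 5.2 and 5.3.

### 5.1 Blocks

Call a set of arcs *balanced* if every inner node that it touches has both an incoming and an outgoing arc in the set. Every encoding is balanced. Conversely, any arc of a balanced set extends within the set backwards to a start node and forwards to $\mathbf X$. So **the encodings are exactly the balanced sets**.

For $1\le k<n$, *block $k$* consists of all arcs that leave an inner node at position $k$ or enter an inner node at position $k+1$. Different blocks are disjoint. Within a block we use the following names:

- $s_\ell$ is the stay arc on level $\ell$;
- $a_\ell$ is the other arc entering level $\ell$, which is the start arc when $\ell=1$ and an advance arc otherwise;
- $x_\ell$ is the end arc leaving level $\ell$, where there is one.

A subset of block $k$ is *full* if it contains an arc leaving each inner node at position $k$ and an arc entering each inner node at position $k+1$.

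Suppose that an encoding touches every inner node at positions $p,\dots,q$. Replace its arcs in each of the blocks $p,\dots,q-1$ by any full subset. Every inner node at these positions still has an incoming and an outgoing arc, and no other inner node is affected. The result is therefore balanced. If each block has $F$ full subsets, we obtain
$$F^{\,q-p}\ \text{distinct encodings.} \tag{2}$$

### 5.2 The SHARED Model

**Lower bound.** The encoding of the set of all mentions touches every inner node at positions $5,\dots,n-1$. Indeed, level $\ell$ at such a position $k$ is reached by starting at word $k-\ell+1$ and advancing at each step. The path can then end, after one more advance if $\ell$ is even. By (2), it suffices to show that $F=1085$.

Choose a nonempty subset of $\{a_\ell,s_\ell\}$ for each of the five levels, and any subset of $\{x_1,x_3,x_5\}$. There are $3^5\cdot2^3=1944$ choices, and we pick one uniformly at random. It is full unless, for some $\ell$, the following event $D_\ell$ occurs: none of the arcs $s_\ell,a_{\ell+1},x_\ell$ that exist is chosen.

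Each arc $s_\ell$ or $a_\ell$ is missing with probability $1/3$, and each end arc with probability $1/2$. So $D_1,\dots,D_5$ have probabilities
$$\tfrac1{18},\quad\tfrac19,\quad\tfrac1{18},\quad\tfrac19,\quad\tfrac16,$$
which sum to $1/2$. The union bound gives $F\ge972$, which already exceeds $7^{10/3}$.

For the exact value, note that $D_\ell$ and $D_{\ell+1}$ cannot both occur, since one of $a_{\ell+1},s_{\ell+1}$ is chosen. Events with pairwise nonconsecutive indices depend on disjoint groups of choices, so they are mutually independent. Inclusion–exclusion thus involves only the pairs $13,14,15,24,25,35$ and the triple $135$, and gives
$$F=1944-972+(6+12+18+24+36+18)-1=1085.$$

**Upper bound.** Specify an encoding from right to left. At position $k$, the arcs entering inner nodes at position $k+1$ are already known. Choose the end arcs at position $k$, in at most $2^3$ ways. All arcs leaving the inner nodes at position $k$ are now known.

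A node with no outgoing arc has no incoming arc. Every other node has a nonempty subset of its at most two incoming arcs, which allows at most three choices. So each position contributes a factor of at most $2^3\cdot3^5=1944$.

### 5.3 The SPLIT Model

The three copies encode disjoint classes of mentions, so their numbers of encodings multiply. Consider a copy with $L\in\{1,3,5\}$ levels. Paths that advance at every step cover all its inner nodes at positions $5,\dots,n-4$, so (2) applies with $q-p=n-9$.

List the arcs of a block as
$$a_1,\ s_1,\ a_2,\ s_2,\ \dots,\ a_L,\ s_L,\ x_L .$$
The consecutive pairs in this list are exactly the pairs of arcs entering one node at position $k+1$ or leaving one node at position $k$. A subset is therefore full precisely when it omits no two consecutive arcs.

For a list of length $m$, the number $f_m$ of such subsets satisfies $f_1=2$, $f_2=3$ and $f_m=f_{m-1}+f_{m-2}$, according to whether the last arc is kept. The three copies give $f_3f_7f_{11}=5\cdot34\cdot233=39610$. This proves Theorem 5.1. $\blacksquare$

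## 6 Conclusions and Future Work

The SHARED model is less ambiguous than the linear-chain model because it records three independent yes-or-no choices per word, and seven tags cannot. The stated bounds $10/3$ and $15/11$ follow from a hand count on a single block.

Our argument does not determine the exact growth rate of SHARED. It places the rate between $1085$ and $1944$, in agreement with the sharper numerical value $1261.86$ reported by Muis and Lu (2016). It would be interesting to know how this rate behaves as the permitted number of components increases.
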